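# ELICITABILITY IS NOT A LOCAL PROPERTY: ON THE CONVERSE OF OSBAND'S PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note constructs a functional that is elicitable on every small action domain but has only trivial consistent scoring functions. Hence no local criterion, and in particular no refinement of Osband's principle, characterizes elicitability. Up to a nowhere dense set, local elicitability characterizes instead the functionals that can be elicited when the forecaster may choose the scoring function from a menu. For regular functionals on a finite observation domain that are elicitable at scale $\delta$, this choice costs $O(\log\log(1/\delta))$ bits, and this order is optimal.

*MSC 2010 subject classifications:* Primary 62C99; secondary 91B06

*Keywords and phrases:* Action domain, consistency, elicitability, identification function, Osband's principle, scoring functions

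**1. Osband's principle.** Fissler and Ziegel (2019) point to three difficulties in passing from local to global statements about scoring functions. The first-order condition has to be integrated along paths inside the action domain. The matrix in this condition need not be positive definite. And a score may satisfy the natural monotonicity conditions throughout a convex action domain without being consistent.

All three concern a given score. Behind them lies a question of existence: is a functional elicitable as soon as it is elicitable on all small action domains? For the pair (VaR, ES), the scores of Acerbi and Szekely (2014) on restricted domains were indeed followed by the global scores of Fissler and Ziegel (2016). We show that the general answer is negative, and we determine what local elicitability does imply.

Let $\mathcal F$ be a class of distributions on a Borel set $\mathsf O$ in a Euclidean space, and let $T\colon\mathcal F\to\mathsf A\subseteq\mathbb R^k$. We write $\bar S(x,F)=\int S(x,y)\,\mathrm dF(y)$, and similarly $\bar V$. A scoring function $S$ is (strictly) $\mathcal F$-consistent if $T(F)$ is a (the unique) minimizer of $\bar S(\cdot,F)$ for all $F\in\mathcal F$. We call $T$ *elicitable on* $\mathsf B\subseteq\mathsf A$ if some score on $\mathsf B\times\mathsf O$ is strictly $T^{-1}(\mathsf B)$-consistent. A function $V\colon\mathsf A\times\mathsf O\to\mathbb R^k$ is a strict identification function if $\bar V(x,F)=0$ is equivalent to $x=T(F)$. It satisfies (V1) if, for every $x$, the origin is interior to the convex hull of $k+1$ vectors $\bar V(x,F_i)$.

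For convex $\mathcal F$, under (V1) and smoothness assumptions, Osband's principle (Osband, 1985; Fissler and Ziegel, 2016, Theorem 3.2) states that a strictly consistent score satisfies
$$\nabla\bar S(x,F)=h(x)\bar V(x,F)$$
for a matrix-valued function $h$. The derivative of the right-hand side must be symmetric, and positive semi-definite at $x=T(F)$. These conditions are local in $x$.

Earlier work suggests that local conditions might suffice. For $k=1$, elicitability is equivalent to convexity of the level sets under mild assumptions (Lambert et al., 2008; Steinwart et al., 2014). On a convex class, the truthfulness of a given score can be checked locally in every dimension (Carroll, 2012; Archer and Kleinberg, 2014; Frongillo and Kash, 2021a, Corollary 2.7). For $k\ge2$ the one-dimensional characterization fails (Frongillo and Kash, 2015), but non-elicitability results such as those of Fissler and Hoga (2024) and Jia (2026) rest on local obstructions.

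The closest precedent for a global obstruction is discrete. Finite-valued elicitable functionals are power diagrams (Lambert and Shoham, 2009), and a twisted polyhedral subdivision can fail to be a power diagram for a global reason (De Loera et al., 2010). We are not aware of an earlier example among continuous functionals on a convex class.

Section 2 gives an explicit, real analytic example. Section 3 proves a converse of Osband's principle for menus and bounds the size of the menu from both sides. Section 4 discusses the role of the action domain and a case in which one score suffices.

**2. Local and global elicitability.** The example is stated in Subsection 2.1. Its local scores are constructed in Subsection 2.2, and the global obstruction is derived in Subsection 2.3.

2.1. *Counterexample.* Let $\mathsf A=\mathbb R^2$ and $\mathsf O=\mathbb R^2\times[-\frac1{12},\frac1{12}]$, and let $\mathcal F$ be the class of all distributions on $\mathsf O$ with finite mean. Define
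$$(1)\qquad V(x,y)=x+y_3f(x)-\begin{pmatrix}y_1\\y_2\end{pmatrix},\qquad f(x)=\begin{pmatrix}4\sin x_1-x_2\\x_1+\sin 2x_1\end{pmatrix}.$$
If $F$ has mean $(p,t)\in\mathbb R^2\times\mathbb R$, then $\bar V(x,F)=x+tf(x)-p$. With $w(x_1)=2\cos x_1$, we have
$$(2)\qquad \nabla f(x)=\begin{pmatrix}2w(x_1)&-1\\w(x_1)^2-1&0\end{pmatrix}.$$
This matrix has norm at most $\sqrt{26}<6$, so $tf$ is a contraction with constant $1/2$. Therefore $\bar V(\cdot,F)$ has a unique zero $T(F)$, which is a real analytic function of the mean, and
$$(3)\qquad |\bar V(x,F)|\ge\tfrac12|x-T(F)|.$$
For $t=0$ we have $T(F)=p$. Thus $T$ is surjective and (V1) holds.

THEOREM 1. *The functional $T$ identified by (1) has the following properties.*

*(i) On every strip $[s-\frac12,s+\frac12]\times\mathbb R$, it is elicitable by a real analytic score whose expectation has a positive definite Hessian at $T(F)$. On this strip, $V$ coincides with a smooth strict identification function of a functional on $\mathcal F$ that is elicitable on all of $\mathbb R^2$.*

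*(ii) Every $\mathcal F$-consistent scoring function for $T$ on $\mathbb R^2\times\mathsf O$ is independent of $x$.*

The second sentence of (i) rules out any local criterion. Near each forecast value, $T$ has exactly the same level sets as some elicitable functional.

The idea is as follows. Osband's principle asks for a positive definite $h$ such that $h\nabla f$ is symmetric. At a single point, such an $h$ exists precisely when $\nabla f$ is diagonalizable over the reals. The matrix at (2) has the distinct real eigenvalues $w(x_1)\pm1$, so there is no local obstruction. From a distance, however, $f$ looks like the rotation by a right angle, which has no real eigenvalues. Using oscillations to hide one derivative behind another is the basic device of convex integration (Gromov, 1986).

2.2. *The local scores.* Like the scores of Acerbi and Szekely, ours come in a family $S^W$, and each member has its own action domain.

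PROOF OF THEOREM 1(i). We work with any smooth $w\colon\mathbb R\to[-2,2]$ and
$$f(x)=(a(x_1)-x_2,\ b(x_1))^\top,\qquad a'=2w,\quad b'=w^2-1.$$
Then (2) and (3) remain valid. Fix $W\in[-2,2]$, use the coordinates $u=x_1$, $v=x_2-Wx_1$, and put
$$c(u)=a(u)-Wu,\qquad g(u)=Wc(u)-b(u).$$
Then $g'=1-(w-W)^2$, and
$$V_1=u+y_3(c(u)-v)-y_1,\qquad V_2-WV_1=(1+Wy_3)v-y_3g(u)-y_2+Wy_1.$$
Define
$$(4)\quad S^W(x,y)=\tfrac12(1+Wy_3)v^2-\big(y_3g(u)+y_2-Wy_1\big)v+\int_0^ug'(r)\big(r+y_3c(r)-y_1\big)\,\mathrm dr.$$
Differentiation gives $\partial_uS^W=g'(u)V_1$ and $\partial_vS^W=V_2-WV_1$.

Let $F$ have mean $(p,t)$. For fixed $u$, the expected score is a strictly convex quadratic in $v$, with minimizer
$$v^*(u)=\frac{tg(u)+p_2-Wp_1}{1+Wt}.$$
The curve $u\mapsto(u,v^*(u))$ passes through $T(F)$. Along it, the expected score has derivative $g'(u)\bar V_1$, and
$$\frac{\mathrm d}{\mathrm du}\bar V_1=1+t(2w-W)-\frac{t^2g'}{1+Wt}=\frac{(1+tw)^2-t^2}{1+Wt}>0.$$
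So $\bar V_1$ changes sign only at $T(F)$, from negative to positive. If $|w-W|<1$ on an interval $I$ containing $T_1(F)$, it follows that $T(F)$ is the unique minimizer on $I\times\mathbb R$. The Hessian there is positive definite, since $\partial_v^2\bar S^W$ and its Schur complement $g'\,\mathrm d\bar V_1/\mathrm du$ are positive.

For $w=2\cos$ and $W=2\cos s$, we have $|w-W|<1$ on $I=[s-\frac12,s+\frac12]$. This proves the first claim. For the second, let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on $I$ and is supported in $\{|w-W|<1\}$. Replace $w$ by $W+\chi(w-W)$, keeping $a$ and $b$ unchanged on $I$. The argument above then applies on the whole real line. □

2.3. *The obstruction.* Identify $\mathbb R^2$ with $\mathbb C$, so that $|f(x)-\mathrm ix|<5$ for all $x$. We have $T(F)=x$ exactly when the mean of $F$ lies on the segment
$$m(x,t)=(x+tf(x),t),\qquad |t|\le\tfrac1{12}.$$
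For $K>0$, let $\mathcal F_K$ be the class of distributions on the four points $(\pm K,0,\frac1{12})$ and $(0,\pm K,-\frac1{12})$. We identify these distributions with their means, which fill a tetrahedron. It contains all $(p,t)$ with $|p|\le K/4$ and $|t|\le1/24$. For $K\ge5$, it therefore contains $m(x,t)$ whenever $|x|\le K/5$ and $|t|\le1/24$.

The Bayes risk of a consistent score is concave, and it is affine along each of these segments. The next lemma shows that the segments are too twisted for this to happen non-trivially. It is stated in the robust form that we need in Section 3.

LEMMA 1. *Let $K\ge5$ and let $G\colon\mathcal F_K\to\mathbb R$ be concave. Let $[t_0-\sigma,t_0+\sigma]\subseteq[-\frac1{24},\frac1{24}]$ with $\sigma>0$, and put $\eta=\sigma^2/100$. Let $X$ be the set of all $x$ with $|x|\le K/5$ for which $t\mapsto G(m(x,t))$ is affine on this interval.*

*Suppose that $r\ge1/\eta$ and that every point of the circle $|x-x_0|=r$ is within distance $\eta r$ of a point of $X$. Then $G(\cdot,t_0)$ is affine on the disc with centre $(1+\mathrm it_0)x_0$ and radius $r/2$.*

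The proof pairs $2n$ distributions in two ways. Averaging within level sets leaves the total Bayes risk unchanged. Averaging across neighbouring level sets can only raise it. Because of the twist, the second pairing produces a larger polygon than the first, so it can also only lower it.

PROOF. Put $n=\lceil4\pi/\sigma\rceil$, $\theta=\pi/n\in[\sigma/5,\sigma/4]$, $\zeta=e^{2\mathrm i\theta}$ and $\beta=1+\mathrm it_0$. Indices are taken modulo $n$. Choose $x_j\in X$ with $|x_j-x_0-r\zeta^j|\le\eta r$, and define $p_j,q_j\in\mathbb C$ by
$$(p_j,t_0)=m(x_j,t_0),\qquad (q_j,t_0)=\tfrac12m(x_j,t_0+\sigma)+\tfrac12m(x_{j+1},t_0-\sigma).$$
Since $m(x,\cdot)$ is affine, $\sum_jp_j=\sum_jq_j$. Concavity and the definition of $X$ give
$$(5)\qquad \sum_jG(q_j,t_0)\ge\sum_jG(p_j,t_0).$$

If we replace $f(x)$ by $\mathrm ix$ and $x_j$ by $x_0+r\zeta^j$, these points become
$$p_j^0=\beta x_0+\beta r\zeta^j,\qquad q_j^0=\beta x_0+\gamma r\zeta^j,\qquad \gamma=e^{\mathrm i\theta}(\beta\cos\theta+\sigma\sin\theta).$$
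The replacement moves each point by at most $1.001\eta r+5/24\le\kappa:=1.25\eta r$. Moreover,
$$\Big|\frac\gamma\beta\Big|\cos\theta\ge\cos^2\theta+\frac{\sigma\sin\theta\cos\theta}{1+t_0^2}\ge1-\theta^2+0.99\,\sigma\theta\ge1+\frac{\sigma^2}7.$$
Hence $|\beta/\gamma|\le(1-\sigma^2/8)\cos\theta$. The convex hull of the points $\zeta^l$ contains the disc of radius $\cos\theta$ about zero, and $\sum_l\zeta^l=0$. We can therefore write
$$\beta/\gamma=\sum_l\lambda_l\zeta^l,\qquad \sum_l\lambda_l=1,\qquad \lambda_l\ge\frac{\sigma^2}{8n}.$$
Then $p_j^0=\sum_l\lambda_{l-j}q_l^0$. The residuals $d_j=p_j-\sum_l\lambda_{l-j}q_l$ satisfy $|d_j|\le2\kappa$ and $\sum_jd_j=0$.

Regard the $q_l$ as vectors in $\mathbb R^2$, with empirical mean $\bar q$ and empirical covariance matrix $\Sigma$. Put $\rho=|\gamma|r$, so that $\rho\ge r\ge10\kappa$. In every direction, the standard deviation of the $q_l$ is at least $\rho/\sqrt2-\kappa\ge0.6\rho$. Also $|q_l-\bar q|\le1.2\rho$. Define
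$$D_{jl}=\lambda_{l-j}+\frac1n\,d_j^\top\Sigma^{-1}(q_l-\bar q).$$
The second term has modulus at most $7\kappa/(n\rho)\le8.75\eta/n<\sigma^2/(8n)$. Thus $D$ has strictly positive entries. Its rows and columns sum to one, and $p_j=\sum_lD_{jl}q_l$. By concavity,
$$G(p_j,t_0)\ge\sum_lD_{jl}G(q_l,t_0).$$
Summing over $j$ gives the reverse of (5), so equality holds for every $j$.

The point $p_1$ is interior to the convex hull $P$ of the $q_l$. Since all $D_{1l}$ are positive, a supporting affine function of $G(\cdot,t_0)$ at $p_1$ agrees with $G(\cdot,t_0)$ at every $q_l$, and hence on $P$. Comparing support functions shows that $P$ contains the disc with centre $\beta x_0$ and radius $\rho\cos\theta-\kappa\ge r/2$. □

PROOF OF THEOREM 1(ii). Let $S$ be $\mathcal F$-consistent, fix $x,x'\in\mathbb R^2$, and take $K$ large. On $\mathcal F_K$, the function $G(F)=\bar S(T(F),F)=\inf_z\bar S(z,F)$ is concave, and it is affine along every level set. Apply Lemma 1 with $t_0=0$, $\sigma=1/24$, $x_0=0$ and $r=K/5$. It shows that $G(\cdot,0)$ is affine on the disc $|p|\le K/10$.

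On this disc, $\bar S(x,\cdot)-G$ is affine and non-negative, and it vanishes at the interior point $(x,0)$. So it vanishes on the whole disc, and the same holds for $x'$. The affine function $\bar S(x,\cdot)-\bar S(x',\cdot)$ on $\mathcal F_K$ is therefore a multiple of $t$. It is non-positive at $m(x,t)$ for both signs of $t$, so it is zero.

Now let $y\in\mathsf O$ be arbitrary. For small $\varepsilon>0$ there is an $F\in\mathcal F_K$ such that $(1-\varepsilon)F+\varepsilon\delta_y$ has mean $(x,0)$. Consistency at this mixture gives $S(x,y)\le S(x',y)$. Exchanging $x$ and $x'$ completes the proof. □

**3. Menus of scoring functions.** Theorem 1 shows that local scores cannot always be merged into one. They can, however, be offered side by side.

A *menu* is a finite or countable family $(S_c)$ of scoring functions on $\mathsf A\times\mathsf O$. The forecaster announces a label $c$ and a forecast $x$, and is charged $S_c(x,y)$. Let $G_c(F)=\inf_x\bar S_c(x,F)$ be the Bayes risks. The menu *elicits* $T$ if, for every $F\in\mathcal F$, the minimum
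$$G(F)=\min_cG_c(F)$$
is attained, and $T(F)$ is the unique minimizer of $\bar S_c(\cdot,F)$ for every $c$ attaining it.

A menu of size one is a strictly consistent score. In general, a menu is a form of indirect elicitation (compare Frongillo and Kash, 2021b) in which the auxiliary report is discrete and need not be unique. The evaluator needs no knowledge of $F$.

3.1. *A sufficient condition.* Fix a continuous $\mathcal F$-integrable function $\psi\colon\mathsf O\to[1,\infty)$. Give $\mathcal F$ the topology of weak convergence of the weighted laws $\psi\,\mathrm dF/\int\psi\,\mathrm dF$. For $\psi=1$ this is weak convergence, and for $\psi(y)=1+|y|$ it is convergence in the first Wasserstein distance.

We call $T$ *locally elicitable at* $F$ if some score on $\mathsf A\times\mathsf O$ is strictly $\mathcal N$-consistent for an open neighbourhood $\mathcal N$ of $F$. A score is *dominated* if $|S(x,y)|\le C\psi(y)$ for some constant $C$.

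THEOREM 2. *(i) Suppose that $T$ is locally elicitable at every $F\in\mathcal F$ by a dominated score. Then a menu elicits $T$. If $\mathcal F$ is compact, the menu can be chosen finite.*

*(ii) Conversely, suppose that $\mathcal F$ is a Baire space and that a menu with continuous Bayes risks elicits $T$. Then $T$ is locally elicitable at every point of a dense open subset of $\mathcal F$.*

In the proof of (i), the label is a rough report of the whole distribution, and it is evaluated by a quadratic score. A local score that is valid near this report is added with a small weight. The labels become denser where the local scores have smaller domains, as in the covering of Whitney (1934).

PROOF. (i) Choose continuous functions $\phi_j\colon\mathsf O\to[-1,1]$, $j\ge1$, whose integrals generate the weak topology (Parthasarathy, 1967, Section II.6). The map $\Phi=(2^{-j}\phi_j)_j$ takes values in the compact set $Q=\prod_j[-2^{-j},2^{-j}]\subseteq\ell^2$, and
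$$\mu(F)=\frac{\int\psi\Phi\,\mathrm dF}{\int\psi\,\mathrm dF}$$
embeds $\mathcal F$ homeomorphically in $Q$. Each neighbourhood $\mathcal N$ in the hypothesis thus equals $\mu^{-1}(U_{\mathcal N})$ for an open set $U_{\mathcal N}\subseteq Q$.

For $z\in Q$, let $\rho(z)$ be the supremum of all $r\in(0,1]$ such that the ball in $Q$ with centre $z$ and radius $r$ lies in some $U_{\mathcal N}$, with $\sup\emptyset=0$. The function $\rho$ is $1$-Lipschitz, and it is positive on $\mu(\mathcal F)$. For every $j\ge0$, choose a finite $2^{-j}/20$-net in the compact set $\{2^{-j-1}\le\rho\le2^{-j}\}$. The points of these nets are the labels.

For a label $z$, take a dominated score $R_z$ that is strictly consistent for all $F$ with $|\mu(F)-z|<\rho(z)/2$. Scale it so that $|R_z|\le\rho(z)^2\psi/100$, and put
$$S_z(x,y)=\psi(y)\big(|z|^2-2\langle z,\Phi(y)\rangle\big)+R_z(x,y).$$
Fix $F$, and write $\mu=\mu(F)$ and $\rho=\rho(\mu)$. Then
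$$(6)\qquad \frac{G_z(F)}{\int\psi\,\mathrm dF}+|\mu|^2=|z-\mu|^2+e_z,\qquad |e_z|\le\frac{\rho(z)^2}{100}.$$
Some label is within $\rho/10$ of $\mu$, and for this label (6) is less than $\rho^2/40$. On the other hand, if $s=|z-\mu|\ge\rho/4$, then $\rho(z)\le5s$, and (6) is at least $3s^2/4>\rho^2/40$.

Only labels with $|z-\mu|<\rho/4$ can therefore be optimal. They satisfy $\rho(z)>3\rho/4$, so there are finitely many of them, and the minimum is attained. They also satisfy $|z-\mu|<\rho(z)/3$, so $T(F)$ is the unique minimizer of $\bar S_z(\cdot,F)$. If $\mathcal F$ is compact, then $\rho\circ\mu$ is bounded away from zero, and only finitely many labels are ever optimal.

(ii) The sets $\{F:G_c(F)\le G_{c'}(F)\text{ for all }c'\}$ are closed and cover $\mathcal F$. By Baire's theorem, their interiors have dense union. On the interior belonging to $c$, the score $S_c$ is strictly consistent. □

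The theorem applies in the following situations.

- Part (i) requires neither convexity of $\mathcal F$ nor any condition on the shape of $\mathsf A$.
- Suppose that $T$ is continuous and is elicitable on a neighbourhood of each point of $\mathsf A$ by a dominated score. Then (i) applies, after extending each score by a large multiple of $\psi$.
- In particular, a countable menu elicits the functional of Theorem 1. Take $\psi(y)=1+|y|$ and restrict the scores (4) to bounded sets.
- If $\mathsf O$ is finite and $\mathcal F$ is open and convex, the side conditions in (ii) hold automatically, because the Bayes risks are finite and concave. Thus no menu repairs a local obstruction that is present on an open set of distributions.

3.2. *The size of the menu.* Let $\mathsf O$ consist of $d\ge k+2$ points, and let $\mathcal F\subseteq\mathbb R^d$ be the full probability simplex. Let $\mathsf A=T(\mathcal F)$ be contained in the unit ball. We call $T$ *$\Lambda$-regular*, with $\Lambda\ge1$, if it has a strict identification function such that, for all $x,z\in\mathsf A$, $y\in\mathsf O$ and $F\in\mathcal F$,

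1. $|V(x,y)-V(z,y)|\le\Lambda|x-z|$;
2. $|x-T(F)|\le\Lambda|\bar V(x,F)|$;
3. the set $\{\bar V(x,F')-\bar V(x,F''):F',F''\in\mathcal F\}$ contains the ball of radius $1/\Lambda$ about zero.

All norms are Euclidean. Condition 2 implies that $T$ is continuous, and condition 3 is a uniform substitute for (V1). We write $B(z,\delta)$ for the open ball.

THEOREM 3. *(i) Let $T$ be $\Lambda$-regular and $0<\delta\le1/2$. Suppose that $T$ is elicitable by a bounded score on $\mathsf A\cap B(z,\delta)$ for every $z\in\mathsf A$. Then $T$ is elicited by a menu of size at most*
$$C\,\big(\log(1/\delta)\big)^{d-k-1},$$
*where $C$ depends only on $d$ and $\Lambda$.*

*(ii) Let $M(K)$ be the smallest size of a menu that elicits the functional of Theorem 1 on $\mathcal F_K$. Then $K<5\,(340M(K))^{2M(K)}$. As $K\to\infty$,*
$$\Big(\frac12-o(1)\Big)\frac{\log K}{\log\log K}\le M(K)\le C\log K.$$

After rescaling, the functional in (ii) satisfies the assumptions of (i) with $k=2$, $d=4$, $\Lambda=2$ and $\delta=1/(4K)$. In these dimensions, the worst-case length of the label is therefore $(1+o(1))\log_2\log(1/\delta)$ bits. For the size itself, a factor of order $\log\log K$ between the bounds remains open. Part (ii) also shows that the functional of Theorem 1 is not elicitable on $\mathcal F_K$ for $K\ge6\cdot10^5$, and that no finite menu elicits it on $\mathcal F$.

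Giving every ball its own label would take a number of labels polynomial in $1/\delta$. The saving in (i) comes from reusing labels, since scores with disjoint action domains can share one. We therefore need a subdivision of $\mathcal F$, enforced by affine penalties, in which each level set meets few cells. We obtain it from randomly shifted grids, as in Arora (1998).

PROOF OF (i). Constants $C$ depend only on $d$ and $\Lambda$. Put
$$J=\lceil\log_2(4/\delta)\rceil,\qquad r_j=2^{1-j},\qquad \omega=\frac1{16\Lambda J},\qquad \eta=\frac{\omega}{\sqrt d\,\Lambda}.$$

*Step 1: A random tree of cells.* Each node $a$ will carry a non-empty closed cell $\mathcal C_a\subseteq\mathcal F$ and an affine function $\ell_a$, with two properties. First, a distribution in the parent cell lies in $\mathcal C_a$ exactly when $\ell_a$ is minimal there among the siblings of $a$. Second, $T(\mathcal C_a)$ has diameter at most $r_j$ if $a$ belongs to generation $j$.

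Generation $0$ consists of the Voronoi cells of a maximal $\eta$-separated subset of $\mathcal F$. These cells are regarded as siblings with parent cell $\mathcal F$. The cell with centre $F_0$ carries the function $|F_0|^2-2\langle F_0,F\rangle$.

Fix such a cell and put $\xi(x)=\bar V(x,F_0)$. Let $F$ be in the cell, let $x=T(F)$, and let $z\in\mathsf A$. Since $\bar V(x,F)=0$, condition 1 gives
$$(7)\qquad |\bar V(z,F)-\xi(z)+\xi(x)|=\Big|\sum_y\big(V(z,y)-V(x,y)\big)(F-F_0)(y)\Big|\le\omega|z-x|.$$
Together with condition 2, this yields
$$(8)\qquad |z-x|\le2\Lambda|\xi(z)-\xi(x)|.$$

Let $\mathcal C$ be a cell of generation $j<J$ that equals or descends from this cell. Let $z$ be the lexicographically smallest point of $T(\mathcal C)$, and define the affine map $L(F)=\xi(z)-\bar V(z,F)$. By (7),
$$(9)\qquad |L(F)-\xi(T(F))|\le\omega r_j,\qquad F\in\mathcal C.$$
Tile $\mathbb R^k$ by a grid of closed cubes of diameter $r_j/(8\Lambda)$. Shift the grid uniformly at random, independently for every node. The children of $\mathcal C$ are the non-empty sets $\mathcal C\cap L^{-1}(Q)$, where $Q$ is one of the cubes. If $Q$ has centre $e$, the child carries the function $|e|^2-2\langle e,L(F)\rangle$.

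This gives the first property. By (8) and (9), the image of a child under $T$ has diameter at most
$$2\Lambda\Big(\frac{r_j}{8\Lambda}+2\omega r_j\Big)\le r_{j+1},$$
which is the second. Since $L(\mathcal C)$ has diameter at most $(\Lambda+2\omega)r_j$, the number of children is bounded by a constant $N$. The nodes of generation $J$ are the leaves.

*Step 2: Few leaves lie over any small ball.* Fix $z\in\mathsf A$, put $\mathcal E=T^{-1}(B(z,3\delta))$, and call a node *active* if its cell meets $\mathcal E$.

On $\mathcal E$ we have $|\bar V(z,\cdot)|\le3\Lambda\delta$. By condition 3, the zero set of $\bar V(z,\cdot)$ in the affine hull of $\mathcal F$ has dimension $d-k-1$, and $\mathcal E$ lies within distance $C\delta\le C\eta$ of it. Comparing volumes shows that at most $CJ^{d-k-1}$ nodes of generation $0$ are active.

For an active cell $\mathcal C$ of generation $j$, the set $L(\mathcal C\cap\mathcal E)$ has diameter at most $6\Lambda\delta+2\omega r_j$. More than one child can be active only if this set meets a face of the grid. Given the earlier generations, this has probability at most
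$$\pi_j=C\big(\delta/r_j+1/J\big),\qquad\text{and}\qquad\sum_{j<J}\pi_j\le C_0$$
for a constant $C_0$.

Put $u=\exp(-2^NC_0)$, $u_J=u$ and $u_j=u_{j+1}(1+2^N\pi_j)$. Then $u_j\le1$ for all $j$. Let $Z_a$ be the number of active leaves descending from a node $a$ of generation $j$. We claim that, given the tree up to that generation,
$$\mathbb E(1+u)^{Z_a}\le1+u_j.$$
This is clear for $j=J$. The subtrees of different children are conditionally independent, and inactive nodes have no active descendants. By backward induction, the expectation is thus at most
$$1+u_{j+1}+\pi_j\big((1+u_{j+1})^N-1\big)\le1+u_{j+1}+2^N\pi_ju_{j+1}=1+u_j.$$

The total number $Z$ of active leaves therefore satisfies $\mathbb E(1+u)^Z\le2^{CJ^{d-k-1}}$. Let $z$ run through a $\delta$-net of $\mathsf A$ with at most $2^{kJ}$ points. Since $d-k-1\ge1$, Markov's inequality and a union bound give a realization of the tree in which $Z\le M$ for every point of the net, where $M\le CJ^{d-k-1}$. We fix this realization.

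*Step 3: The menu.* For each leaf $a$, choose $z_a\in T(\mathcal C_a)$ and put $U_a=\mathsf A\cap B(z_a,\delta)$. Since $r_J\le\delta/2$, we have $T(\mathcal C_a)\subseteq U_a$. If $U_b$ meets $U_a$, then $|z_b-z_a|<2\delta$, so $b$ is active for any net point within $\delta$ of $z_a$. Each $U_a$ thus meets at most $M-1$ of the other sets. A greedy colouring of the leaves with $M$ colours makes the sets $U_a$ of each colour disjoint.

Let $R_a$ be a bounded strictly consistent score on $U_a$. Let $a_0,\dots,a_J=a$ be the line of descent of $a$, and define
$$R_a^\varepsilon(x,y)=\sum_{j=0}^J\varepsilon^j\ell_{a_j}(\delta_y)+\varepsilon^{J+1}R_a(x,y),\qquad x\in U_a.$$
Call a leaf $a$ optimal at $F$ if it minimizes $\inf_{x\in U_a}\bar R_a^\varepsilon(x,F)$. We claim that, for all sufficiently small $\varepsilon>0$ and all $F$, every optimal leaf satisfies $T(F)\in U_a$.

Otherwise there are a leaf $a$ and sequences $\varepsilon_n\to0$ and $F_n\to F$ such that $a$ is optimal at $F_n$ for $\varepsilon_n$, but $T(F_n)\notin U_a$. Compare $a$ with a leaf that equals or descends from a sibling $b$ of $a_j$. Dividing by $\varepsilon_n^j$ and passing to the limit gives $\ell_{a_j}(F)\le\ell_b(F)$. By induction on $j$, we obtain $F\in\mathcal C_a$, and hence $T(F)\in U_a$. This contradicts the continuity of $T$, because $U_a$ is relatively open.

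Fix such an $\varepsilon$. For each colour $c$, let $S_c=R_a^\varepsilon$ on $U_a$ for all leaves $a$ of that colour. Elsewhere, let $S_c$ be a constant that exceeds the suprema of all the $R_a^\varepsilon$. By the claim and the strict consistency of the $R_a$, this menu elicits $T$. □

PROOF OF (ii). For the upper bound, consider $T/(2K)$ with identification function $V(2Kx,y)/(2K)$. By (3) and $f(0)=0$, its range lies in the unit ball. Conditions 1 and 2 hold with $\Lambda=2$. The set in condition 3 is convex and contains $(\pm1,0)$ and $(0,\pm1)$, so this condition holds as well. By Theorem 1(i), part (i) applies with $\delta=1/(4K)$.

For the lower bound, we may assume $K\ge5$. Suppose that a menu of size $M$ elicits $T$ on $\mathcal F_K$. The function $G=\min_cG_c$ is an infimum of affine functions and hence concave, and
$$G(F)=\min_c\bar S_c(T(F),F).$$
For $|x|\le K/5$, the function $t\mapsto G(m(x,t))$ is thus a minimum of $M$ affine functions. It has at most $M-1$ break points.

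Divide $[-\frac1{24},\frac1{24}]$ into $M$ intervals of half-length $\sigma=1/(24M)$. Let $X_1,\dots,X_M$ be the corresponding sets from Lemma 1. They cover the disc $|x|\le K/5$, since for each $x$ one of the intervals has no break point in its interior.

No function $G(\cdot,t_0)$ is affine on a disc. Indeed, a pair $(c,x)$ that is optimal at the centre of such a disc would be optimal throughout it. Then $T=x$ on the disc, whereas $T=x$ holds at only one point of height $t_0$.

Put $\eta=\sigma^2/100$. By Lemma 1, for each $i$, every disc of radius $2r$ with $r\ge1/\eta$ contains a disc of radius $\eta r$ that misses $X_i$. If $K/5\ge(2/\eta)^M$, we can apply this successively for $i=1,\dots,M$, starting with the disc $|x|\le K/5$. The last disc misses every $X_i$, which is impossible. Hence
$$K<5(2/\eta)^M=5(115200M^2)^M\le5(340M)^{2M}.$$
Taking logarithms gives the asymptotic lower bound. □

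**4. Remarks on the action domain.** The failure in Theorem 1 is not a failure of integrability. For every real $W$, the score (4) satisfies $\nabla S^W=hV$ on all of $\mathbb R^2$, with $\det h=1-(w-W)^2$. For $|W|>3$, this matrix is invertible everywhere. What cannot be achieved globally is definiteness.

Nor is the failure topological. Proposition 1 of Fissler and Ziegel (2019) assumes that the interior of the action domain is simply connected. For convex classes this is essentially automatic.

PROPOSITION 1. *Let $\mathcal F$ be convex, let $\mathsf A=T(\mathcal F)$ be open, and let $T$ be continuous on the mixtures of any finitely many members of $\mathcal F$. Let $V$ be a strict identification function that satisfies (V1), with $\bar V(\cdot,F)$ continuous for all $F$. Then $\mathsf A$ is contractible.*

PROOF. Near each point of $\mathsf A$, (V1) provides distributions $F_0,\dots,F_k$ and continuous convex weights $\lambda_i(x)$ with $\sum_i\lambda_i(x)\bar V(x,F_i)=0$. A locally finite partition of unity combines these mixtures into a map $x\mapsto F_x$ with $\bar V(x,F_x)=0$, that is, $T(F_x)=x$. Locally, $F_x$ is a continuously weighted mixture of finitely many fixed distributions. For any $F_*\in\mathcal F$, the map $(x,s)\mapsto T((1-s)F_x+sF_*)$ is a contraction of $\mathsf A$. □

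Theorem 1 extends to every $k>2$ by appending further coordinates to $y$ and their means to $T$. The resulting functional is elicitable on the corresponding strips. It is not elicitable, as one sees by setting the new coordinates to zero. Four outcomes is the smallest possible number, since on three outcomes a planar functional with (V1) is injective and is elicited by the Brier score.

Finally, the obstruction disappears in the plane when the first component can be identified on its own. This is the structure of the pairs (mean, variance) and (VaR, ES). We prove it in the smooth setting.

PROPOSITION 2. *Let $\mathsf O$ be finite, let $\mathcal F$ be an open convex subset of the simplex, and let $\mathsf A=T(\mathcal F)\subseteq\mathbb R^2$ be open. Let $V$ be a smooth strict identification function that satisfies (V1). Assume that $V_1$ does not depend on $x_2$ and that $\nabla\bar V(T(F),F)$ is always invertible.*

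*Suppose that, near each point of $\mathsf A$, the functional $T$ is elicitable by a smooth score whose expectation has a positive definite Hessian at $T(F)$. Then $T$ is elicitable on $T(\mathcal F')$ relative to every compact convex class $\mathcal F'\subseteq\mathcal F$.*

PROOF. By the implicit function theorem, $T$ is smooth. The matrix $\nabla\bar V(T(F),F)$ is triangular and invertible. Since $\mathcal F$ is connected, we may change the signs of $V_1$ and $V_2$ to make its diagonal positive.

By (V1), the vectors $V_1(x,\cdot)$ and $V_2(x,\cdot)$ are linearly independent. The gradient of a local score annihilates the level set of $x$, which is relatively open in $\{\bar V(x,\cdot)=0\}$. Hence $\nabla S=hV$ with $h$ smooth. The last diagonal entry of the Hessian at $T(F)$ is $h_{22}\partial_2\bar V_2$, so $h_{22}>0$. The identity $\partial_1\partial_2S=\partial_2\partial_1S$, divided by $h_{22}$, gives
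$$(10)\qquad \partial_1V_2+a\,\partial_2V_2+b\,\partial_1V_1\in\operatorname{span}\{V_1,V_2\}$$
with $a=-h_{12}/h_{22}$ and $b=h_{21}/h_{22}$.

Condition (10) is affine in $(a,b)$. A partition of unity therefore yields smooth $a$ and $b$ that satisfy it on all of $\mathsf A$. With $\tilde V_2=V_2+bV_1$, we obtain smooth functions $\alpha$ and $\beta$ such that
$$(\partial_1+a\partial_2)\tilde V_2=\alpha V_1+\beta\tilde V_2.$$

By Proposition 1 and the Riemann mapping theorem, $\mathsf A$ is homeomorphic to a disc. So $T(\mathcal F')$ lies in a simply connected open set $U$ whose closure is a compact subset of $\mathsf A$. Modify $a$, $\alpha$ and $\beta$ outside $U$ to make them smooth and compactly supported on $\mathbb R^2$. The flow of $\partial_1+a\partial_2$ gives global coordinates $(u,v)$ with $u=x_1$, $\partial_u=\partial_1+a\partial_2$ and $\partial_2v>0$.

Solve $\partial_ug_2=-\beta g_2$ with $g_2>0$. Then solve $\partial_vg_1=\alpha g_2$, adding a constant so that $g_1>0$ on $U$. The form $g_1V_1\,\mathrm du+g_2\tilde V_2\,\mathrm dv$ is closed on $U$, so it equals $\mathrm dS$ for some score $S$. For $F\in\mathcal F'$, the point $T(F)$ is stationary for $\bar S(\cdot,F)$. The Hessian there is diagonal in $(u,v)$, with positive entries.

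Let $F_0,F_1\in\mathcal F'$, put $F_s=(1-s)F_0+sF_1$ and $x_s=T(F_s)$, and let $H_s$ be the Hessian of $\bar S(\cdot,F_s)$ at $x_s$. The equation $\nabla\bar S(x_s,F_s)=0$ and its derivative in $s$ give $\nabla\bar S(x_s,F_0)=sH_s\dot x_s$. Consequently,
$$\bar S(T(F_1),F_0)-\bar S(T(F_0),F_0)=\int_0^1s\,\dot x_s^\top H_s\dot x_s\,\mathrm ds,$$
which is positive unless $T(F_1)=T(F_0)$. □
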